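\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\title{Points of non-linearity of random neural networks
with convex parameter spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a ReLU network with one input and one hidden layer of width $w$, and draw
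its first layer from an arbitrary log-concave distribution which is invariant
under permuting and negating the neurons. We show that the number of points of
non-linearity in an interval is asymptotically binomial whenever its mean is
$o(w^{2/3})$, and that this range is exactly the right one. For every mean
$\lambda\le w/2$, the least possible variance has order $\min(\lambda,w^{2/3})$.
We also find the sharp width at which such a first layer can be used to
approximate a sawtooth. To leading order, no distribution in the class does
better than the uniform distribution on a cube.
\end{abstract}

\section{Introduction}

Holmes \cite{Hol23} studied the points of non-linearity of a random shallow
network for three shapes of parameter space: rectangular, Gaussian and
spherical. In the first two cases the neurons are independent, and the number of
points in an interval is binomial. In the third they are dependent, and he
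computed the mean. He observed that the answers vary a great deal with the shape,
and used them to explain why a sawtooth, whose corners are many and evenly
spaced, is a difficult target.

Here we ask \emph{how much can be achieved by choosing the shape}. A convex
parameter space can couple the neurons strongly. Can this coupling make the
points of non-linearity more regularly spaced than independent points, and can
it help the network to produce a sawtooth?

The answer to the first question depends on the scale. In an interval which
contains $o(w^{2/3})$ of the $w$ points on average, no coupling can be detected.
In an interval which contains many more than $w^{2/3}$, a suitable coupling
removes almost all of the variance of the count. The answer to the second
question is no, to leading order in the width.

\subsection{Neural networks with dependent weights}

We write $\theta_i=(l_i,b_i)\in\R^2$ for the weight and bias of the $i$th neuron,
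so that the network computes
\[
x\longmapsto a_0+\sum_{i=1}^w a_i\max(l_ix+b_i,0).
\]
If $\theta=(\theta_1,\dots,\theta_w)$ has a density and $a_1,\dots,a_w$ are
non-zero, then the set of points of non-linearity is almost surely
$D_\theta=\{-b_i/l_i:1\le i\le w\}$. This set does not change when we permute the
neurons, or replace one $\theta_i$ by $-\theta_i$.

\begin{definition}
A \emph{shape} of width $w$ is a probability measure on $(\R^2)^w$ which has a
log-concave density, and is invariant under permutations of the $\theta_i$ and
under each of the $w$ maps $\theta_i\mapsto-\theta_i$.
\end{definition}

The uniform measure on any convex body with these symmetries is a shape. Examples
are the balls of the $\ell^p$, group lasso, nuclear and operator norms on
$w\times2$ matrices. The three distributions of \cite{Hol23} are also shapes.

None of the three conditions can be omitted in Theorems \ref{thm:local} and
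\ref{thm:variance} below. Without permutations, we could draw each neuron from its
own thin centred rectangle, and so put the points wherever we like with
probability close to $1$. Without log-concavity, we could symmetrise this example.
Without sign changes, we could take $\theta_i=G_0+\epsilon G_i$ for independent
standard Gaussian vectors $G_i$ and small $\epsilon$. The points then move
together, and their number in an interval can have variance of order $w^2$.

\subsection{Main results}

Given a shape and an interval $I\subseteq\R$, we put
\[
N=\#(D_\theta\cap I),\qquad \cP=\PP(-b_1/l_1\in I),
\]
so that $\E N=w\cP$. We write $\dtv$ for the total variation distance between
laws. The letters $c,C$ denote positive absolute constants, which may change from
line to line. Throughout, $w$ is larger than a suitable absolute constant $w_0$.

\subsubsection{The range of the binomial law}

Let $\theta^*$ consist of $w$ independent copies of $\theta_1$.

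\begin{theorem}[Section \ref{sec:short}]\label{thm:local}
For every shape and every interval $I$,
\[
\dtv(D_\theta\cap I,\;D_{\theta^*}\cap I)\le C(w\cP^3)^{1/5}.
\]
In particular, $\dtv(N,\Bin(w,\cP))\le C(w\cP^3)^{1/5}$.
\end{theorem}

The bound tends to $0$ precisely when $\E N=o(w^{2/3})$. This covers the spherical
shape on $I=(-R,R)$ with $R\le1$, for which $\E N\sim R\sqrt{2w/\pi}$ by
\cite{Hol23}. We do not claim that the exponent $1/5$ is optimal, but the range
cannot be enlarged at all.

\begin{theorem}[Section \ref{sec:rigid}]\label{thm:sharp}
Fix $R\in(0,\infty)$ and $I=(-R,R)$, and let $\cP_w\in(0,\frac12]$. Let $\Delta_w$
be the supremum of $\dtv(N,\Bin(w,\cP_w))$ over shapes of width $w$ with
$\cP=\cP_w$. Then
\[
\Delta_w\to0\quad\text{if and only if}\quad w\cP_w=o(w^{2/3}).
\]
If $w\cP_w/w^{2/3}\to\infty$, then $\Delta_w\to1$.
\end{theorem}

\subsubsection{The possible variances}

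\begin{theorem}[Proposition \ref{prop:upper}, Proposition \ref{prop:lower},
Section \ref{sec:rigid}]\label{thm:variance}
For every shape and every interval with $\cP\le\frac12$,
\[
c\min(w\cP,w^{2/3})\le\Var N\le Cw\cP.
\]
Conversely, for $I=(-R,R)$ and any prescribed $\cP\in(0,\frac12]$, there is a
shape with $\Var N\le C\min(w\cP,w^{2/3})$.
\end{theorem}

Independent neurons attain the upper bound. Thus on an interval containing half
of the points, a choice of shape can reduce the standard deviation from order
$w^{1/2}$ to order $w^{1/3}$, and no further.

\subsubsection{The sawtooth}

Let $S_n(x)$ be the distance from $x$ to $\frac2n\mathbb Z$. This is a sawtooth of
height $1/n$, with corners at the points $k/n$. Fix $\beta\in(0,\frac18)$. We call
$\theta$ \emph{adequate} if, for some choice of $a_0,\dots,a_w$, the network is
within $\beta/n$ of $S_n$ everywhere on $(-1,1)$. So the first layer is random, and
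the final layer may be trained in any way.

\begin{theorem}[Section \ref{sec:saw}]\label{thm:saw}
Fix $\eta\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}
\item If $w\le(1-\eta)\beta^{-1}n\log n$, then the probability that $\theta$ is
adequate tends to $0$, uniformly over all shapes.
\item If $w\ge(1+\eta)\beta^{-1}n\log n$ and $\theta$ is uniform on $[-T,T]^{2w}$,
then this probability tends to $1$.
\end{enumerate}
\end{theorem}

With parameters chosen by hand, $2n$ neurons represent $S_n$ exactly on $(-1,1)$.
The shape in part 1 may depend on $n$, yet it can neither remove the logarithm nor
improve the constant.

\subsection{Earlier work}

For independent parameters, the law of a point of non-linearity was also computed
by Steinwart \cite{Ste19} and by Sahs et al.\ \cite{Sah20}. For deep networks, the
expected number of points is bounded in \cite{HR19}, and determined asymptotically
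for Gaussian parameters in \cite{KJK25,OH26}. Approximation by independent random
ReLU neurons is studied in \cite{HSSV21}. We know of no earlier result on the law
or variance of the count which is uniform over convex parameter spaces.

In probability theory, Diaconis and Freedman \cite{DF87} showed that $o(w)$
coordinates of a random point of a sphere or simplex in $\R^w$ are almost
independent. Kolesnikov and Zaev \cite{KZ15} showed that an infinite exchangeable
sequence which is uniformly log-concave is i.i.d. In our problem the shape is
arbitrary, and the neurons we observe are selected by their values, so all $w$ of
them take part.

Our starting point is a vector form of the classical fact that a symmetric convex
function is Schur-convex (Lemma \ref{lem:swap}). It shows that moving the points
locally has little effect on their joint law. The upper bound on the variance
combines it with Klartag's method of $H^{-1}$ norms and odd test functions
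\cite{Kla09,BK20}.

\subsection{Possible generalisations and extensions}

\subsubsection{Several inputs}
With $d$ inputs we have $\theta_i\in\R^{d+1}$, and shapes are defined in the same
way. Restricting the network to a line applies the same linear surjection
$\R^{d+1}\to\R^2$ to every neuron, and this takes shapes to shapes. Hence the
bounds of Theorems \ref{thm:local} and \ref{thm:variance} hold along every line.
We have not determined the threshold for the whole hyperplane arrangement in a
small ball.

\subsubsection{Other activations}
The first three theorems involve only the set $D_\theta$. They therefore apply
equally to the leaky ReLU and to the absolute value.

\section{Notation and standard facts}\label{sec:notation}

A random vector is \emph{isotropic} if it has mean zero and identity covariance.
Log-concavity is preserved by linear images and by convolution. We use the
following further results.

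\begin{enumerate}
\item[(F1)] An isotropic log-concave density $q$ on $\R^k$ satisfies
$q(z)\le C_ke^{-c_k|z|}$ everywhere and $q(z)\ge c_k$ for $|z|\le c_k$, with
positive constants depending only on $k$ (see \cite{KS16}).
\item[(F2)] Such a density also satisfies $q\le C^k$. This is the slicing theorem
of Klartag and Lehec \cite{KL25}, in its form for log-concave measures.
\item[(F3)] If $q$ is an even log-concave probability density on $\R^2$, then
$\|u\|_q=(\int_\R|t|q(tu)\,dt)^{-1/2}$ is a norm \cite{Bal88}. By polar
coordinates, its unit ball has area $1$.
\item[(F4)] If $X$ is log-concave and $h$ is Lipschitz, then
$\Var h(X)\le C\,\E|X|^2\,\E|\nabla h(X)|^2$ \cite{Bob99}.
\item[(F5)] Let $X$ be log-concave in $\R^k$, and let $\Psi$ be bounded and
Lipschitz with $\E\,\partial_j\Psi(X)=0$ for all $j$. Then
\[
\Var\Psi(X)\le\sum_{j=1}^k\sup_h\big(\E[h(X)\,\partial_j\Psi(X)]\big)^2,
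\]
where $h$ runs over locally Lipschitz functions with $\E h(X)^2<\infty$ and
$\E|\nabla h(X)|^2\le1$ \cite[Proposition 10]{BK20}. Multiplying by cut-off
functions, we may restrict to compactly supported $h$.
\item[(F6)] Let $B$ be a box of any dimension with sides at most $\delta$, and let
$p$ be a $C^1$ function with average $p_B$ on $B$. Then
$\int_B|p-p_B|\le\frac\delta2\int_B|\nabla p|$. This follows from the Gaussian
inequality $\E|F(G)-\E F(G)|\le\sqrt{\pi/2}\,\E|\nabla F(G)|$ of Maurey and Pisier
\cite{Pis86}, on applying the normal distribution function to each coordinate.
\item[(F7)] We have $\dtv(\Bin(m,t),\Poi(mt))\le t$. For a random $\Lambda\ge0$,
the mixed Poisson law satisfies
$\dtv(\Poi(\Lambda),\Poi(\E\Lambda))\le\Var\Lambda/\E\Lambda$
\cite[Chapter 1]{BHJ92}.
\end{enumerate}

Given a shape, choose $A\in\mathrm{GL}_2(\R)$ such that $A\theta_1$ is isotropic.
The sign symmetries make different neurons uncorrelated, so
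$(A\theta_1,\dots,A\theta_w)$ is isotropic, and its law is again a shape. Let
$\alpha_i\in\T=\R/\pi\mathbb Z$ be the angle of the line spanned by $A\theta_i$,
and put $\alpha=(\alpha_1,\dots,\alpha_w)$.

Sending $x$ to the angle of $A(1,-x)$ identifies $\R$ with $\T$ minus a point. It
takes intervals to arcs, and $-b_i/l_i$ to $\alpha_i$. For an arc $J$ we write
$|J|$ for its length in $\T$, and $N_J=\#\{i:\alpha_i\in J\}$.

If $q$ is the density of $A\theta_1$, then $\alpha_1$ has density
$\rho(t)=\|(\cos t,\sin t)\|_q^{-2}$. By (F1) this norm is within constant factors
of the Euclidean norm. Therefore
\begin{equation}\label{eq:rho}
c\le\rho\le C,\qquad\text{and $\rho$ is $C$-Lipschitz.}
\end{equation}

\section{Two estimates for an arbitrary shape}\label{sec:estimates}

In this section we replace $\theta_i$ by $A\theta_i$, so that $\theta$ is isotropic.
We prove the following two propositions.

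\begin{proposition}\label{prop:resample}
Take finitely many disjoint arcs, each of length at most $\delta$, with total
length $L$. Define $\tilde\alpha$ by replacing each $\alpha_i$ which lies in one of
these arcs by an independent uniform point of the same arc. Then
\[
\dtv(\alpha,\tilde\alpha)\le C\delta\sqrt{wL}.
\]
\end{proposition}

We refer to the passage from $\alpha$ to $\tilde\alpha$ as \emph{resampling}.

\begin{proposition}\label{prop:upper}
For every arc $J$ we have $\Var N_J\le Cw|J|$. By \eqref{eq:rho}, it follows that
$\Var N_J\le C\,\E N_J$.
\end{proposition}

Let $G$ be an independent standard Gaussian vector in $\R^{2w}$. The law of
$(\theta+\epsilon G)/\sqrt{1+\epsilon^2}$ is an isotropic shape, and converges to
that of $\theta$ in total variation as $\epsilon\to0$. For fixed $w$, both
propositions pass to such limits. So we assume for the rest of this section that
$\theta$ has density $e^{-V}$, where $V$ is smooth and convex, and that $e^{-V}$
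and its gradient decay exponentially.

We put $r_i=|\theta_i|$ and
\[
\kappa=\min_{|u|=1}\frac1w\sum_{j=1}^w|u\cdot\theta_j|,\qquad
M=\Big(\frac1w\sum_{j=1}^wr_j^2\Big)^{1/2},\qquad
W=1+r_1+M+\kappa^{-1}.
\]
The quantity $\kappa$ is small when the neurons lie close to a common line. We
first show that this is rare, even if one angle is prescribed.

\begin{lemma}\label{lem:moment}
$\E[W^6\mid\alpha_1]\le C$.
\end{lemma}

\begin{proof}
For a function $H\ge0$ of $\theta$, and $z\in\R^2$, write
\[
[H]_z=\int(He^{-V})(z,\theta_2,\dots,\theta_w)\,d\theta_2\cdots d\theta_w.
\]
It is enough to prove that $[W^6]_z\le Ce^{-c|z|}$. Indeed, we can then integrate
against $|z|$ along the line of angle $\alpha_1$, and divide by
$\rho(\alpha_1)\ge c$.

Applying (F1) to $\theta_1$ and to $(\theta_1,\theta_j)$ shows that $[1]_z$ and all
the $[r_j^{12}]_z$ are at most $Ce^{-c|z|}$. By Jensen's inequality, so is
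$[M^{12}]_z$. It remains to treat $\kappa^{-6}$.

For a unit vector $u$, put $y(u)=\frac1w\sum_{j\ge2}|u\cdot\theta_j|$. The vector
$(\theta_1,u\cdot\theta_2,\dots,u\cdot\theta_w)$ is isotropic and log-concave in
$\R^{w+1}$. By (F2) and the formula for the volume of an $\ell^1$ ball,
\[
[\one_{y(u)\le t}]_z\le C^{w+1}\frac{(2tw)^{w-1}}{(w-1)!}\le(C_0t)^{w-1}
\]
for an absolute constant $C_0$. The left side is also at most $[1]_z$, and hence at
most $(C_0t)^{(w-1)/2}[1]_z^{1/2}$. We integrate against $14t^{-15}dt$, using the
last bound for $t\le1/C_0$ and the bound $[1]_z$ otherwise. For $w\ge31$ this gives
\begin{equation}\label{eq:y}
[y(u)^{-14}]_z\le Ce^{-c|z|}.
\end{equation}
Let $\kappa'=\min_uy(u)$, so that $\kappa'\le\kappa\le M$. The function $y$ is
$M$-Lipschitz, so $y\le2\kappa'$ on an arc of the unit circle of length
$2\kappa'/M$. Hence
\[
\kappa^{-6}\le(\kappa')^{-6}\le2^6M\int_{|u|=1}y(u)^{-7}\,du.
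\]
Now \eqref{eq:y} and the Cauchy--Schwarz inequality give
$[\kappa^{-6}]_z\le Ce^{-c|z|}$.
\end{proof}

Let $g_i\in\R^2$ be the gradient of $V$ with respect to $\theta_i$, and put
$e_i=g_i\cdot\theta_i=r_i\partial_{r_i}V$. The symmetries allow us to bound the
whole gradient by its radial components.

\begin{lemma}\label{lem:swap}
We have $e_i\ge0$ and $\kappa|g_i|\le e_i+\frac1w\sum_je_j$.
\end{lemma}

\begin{proof}
If $\theta'$ is obtained from $\theta$ by permuting and negating neurons, then
convexity gives
\[
\nabla V(\theta)\cdot(\theta'-\theta)\le V(\theta')-V(\theta)=0.
\]
Negating $\theta_i$ shows that $e_i\ge0$. For $j\ne i$, replacing
$(\theta_i,\theta_j)$ by $(\pm\theta_j,\pm\theta_i)$ with suitable signs shows that
$|g_i\cdot\theta_j|+|g_j\cdot\theta_i|\le e_i+e_j$. Thus
$|g_i\cdot\theta_j|\le e_i+e_j$ for all $j$, including $j=i$. Now average over $j$.
\end{proof}

The $e_i$ can be very large, for example near the boundary of a smoothed convex
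body. They disappear, however, when we integrate out the radii.

\begin{lemma}\label{lem:radial}
For every Lipschitz function $H\ge0$ on $\R^{2w}$,
\[
\E\big[H|g_i|\bigm|\alpha\big]\le
\E\Big[\frac1\kappa\Big(4H+r_i|\partial_{r_i}H|
+\frac1w\sum_jr_j|\partial_{r_j}H|\Big)\Bigm|\alpha\Big].
\]
\end{lemma}

\begin{proof}
Given the unit vectors $\theta_j/r_j$, the radii have density proportional to
$e^{-V}\prod_jr_j$. Put $H_\epsilon=H/(\kappa+\epsilon)$. Integration by parts in
$r_j$ gives
\[
\E[H_\epsilon e_j\mid\alpha]
=\E[2H_\epsilon+r_j\partial_{r_j}H_\epsilon\mid\alpha]
\le\E\big[\kappa^{-1}(2H+r_j|\partial_{r_j}H|)\bigm|\alpha\big],
\]
where the inequality holds because $\kappa$ is non-decreasing in $r_j$. Multiply the
inequality of Lemma \ref{lem:swap} by $H_\epsilon$, apply this bound to each term on
the right, and let $\epsilon\to0$ using monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resample}]
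Writing $u_j=(\cos\alpha_j,\sin\alpha_j)$, the density of $\alpha$ on $\T^w$ is
\[
p(\alpha)=2^w\int_{(0,\infty)^w}e^{-V(r_1u_1,\dots,r_wu_w)}\prod_jr_j\,dr_j.
\]
Differentiating under the integral, and applying Lemma \ref{lem:radial} with
$H=r_i$, we find
\[
|\partial_i\log p(\alpha)|\le\E\big[r_i|g_i|\bigm|\alpha\big]
\le6\,\E[r_i/\kappa\mid\alpha].
\]
Jensen's inequality, Lemma \ref{lem:moment} and permutation invariance now give
\begin{equation}\label{eq:score}
\E\big[(\partial_i\log p(\alpha))^2\bigm|\alpha_i\big]\le C.
\end{equation}

Let $\Omega$ be the union of the given arcs. Fix the coordinates of $\alpha$ which
lie outside $\Omega$, and fix the arc containing each of the others. The latter
coordinates then range over a box with sides at most $\delta$, and on this box the
density of $\tilde\alpha$ is the average of $p$. Apply (F6) to each box, and then
sum and integrate over the data we fixed. This yields
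\[
\dtv(\alpha,\tilde\alpha)
\le\delta\,\E\Big[\Big(\sum_i\one_{\alpha_i\in\Omega}
(\partial_i\log p)^2\Big)^{1/2}\Big]
\le C\delta\big(w\,\PP(\alpha_1\in\Omega)\big)^{1/2},
\]
by Jensen's inequality and \eqref{eq:score}. Finally
$\PP(\alpha_1\in\Omega)\le CL$ by \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We may take $J$ to be open. Let $\psi\colon\R^2\to[0,1]$ be smooth and even, with
compact support in the open double cone of vectors whose angle lies in $J$. The
indicator of this cone is a pointwise limit of such functions, so it suffices to
bound the variance of $\Psi=\sum_i\psi(\theta_i)$ uniformly in $\psi$.

The partial derivatives of $\psi$ are odd, so (F5) applies. Let $\partial$ denote
differentiation in one of the two coordinates of $\theta_1$. By symmetry, we need
only show that
\begin{equation}\label{eq:dual}
\big|\E[h\,\partial\psi(\theta_1)]\big|\le C|J|^{1/2}
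\end{equation}
for compactly supported Lipschitz $h$ with $\E|\nabla h|^2\le1$. Replacing $h$ by its
odd part in $\theta_1$ preserves the left side and does not increase
$\E|\nabla h|^2$. So we assume that $h$ is odd in $\theta_1$.

Given $\theta_2,\dots,\theta_w$ and the event $r_1\le2^k$, the law of $\theta_1$ is
even and log-concave, and $h$ has mean zero. Thus (F4) gives
$\E[h^2\one_{r_1\le2^k}]\le C4^k$. Since
$(1+r_1)^{-4}\le16\sum_{k\ge0}16^{-k}\one_{r_1\le2^k}$, we obtain
\begin{equation}\label{eq:weighted}
\E[h^2W^{-4}]\le\E[h^2(1+r_1)^{-4}]\le C.
\end{equation}

Put $\chi=\one_{\alpha_1\in J}$. We integrate by parts, and then use Lemma
\ref{lem:radial} with $H=|h|$, noting that $\frac1w\sum_jr_j\le M$:
\begin{align*}
\big|\E[h\,\partial\psi(\theta_1)]\big|
&=\big|\E[\psi(\theta_1)(h\,\partial V-\partial h)]\big|
\le\E\big[\chi(|h||g_1|+|\nabla h|)\big]\\
&\le\E\big[\chi(4W|h|+2W^2|\nabla h|)\big]
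\le C\big(\E[\chi W^6]\big)^{1/2}.
\end{align*}
The last step is the Cauchy--Schwarz inequality together with \eqref{eq:weighted}.
By Lemma \ref{lem:moment} and \eqref{eq:rho} we have $\E[\chi W^6]\le C|J|$, which
proves \eqref{eq:dual}.
\end{proof}

\section{Short intervals}\label{sec:short}

We regard $I$ as an arc of $\T$. By \eqref{eq:rho}, its length is within constant
factors of $\cP$. To prove Theorem \ref{thm:local} we resample on a somewhat longer
arc, so that the points in $I$ arise by independent thinning.

\begin{proof}[Proof of Theorem \ref{thm:local}]
We may assume that $0<w\cP^3\le1$. Put $K=(w\cP^3)^{-1/5}\ge1$. Since
$K|I|\le Cw^{-1/5}<\pi$, there is an arc $J\supseteq I$ of length $K|I|$. By
Proposition \ref{prop:resample}, resampling on $J$ changes the law of $\alpha$ by at
most
\[
C\sqrt w\,(K\cP)^{3/2}=C/K.
\]
After resampling, and given $N_J$, the number of points in $I$ has law
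$\Bin(N_J,1/K)$. Given their number, these points are independent and uniform on the
arc $I$. By (F7) and Proposition \ref{prop:upper}, the distance between the law of
their number and $\Poi(\E N_J/K)$ is at most
\[
\frac1K+\frac{\Var N_J}{K\,\E N_J}\le\frac CK.
\]
So the original points in $I$ are within distance $C/K$ of the uniform Poisson
process on the arc $I$ with total mean $\E N_J/K$.

The law of $\theta^*$ is also a shape, with the same $A$, $\cP$ and $\E N_J$. Its
points in $I$ are therefore within distance $C/K$ of the same Poisson process, and
the triangle inequality completes the proof.
\end{proof}

For a long interval, we can still resample near one endpoint.

\begin{proposition}\label{prop:lower}
If $\cP\le\frac12$, then $\Var N\ge c\min(w\cP,w^{2/3})$.
\end{proposition}

\begin{proof}
If $w\cP\le\frac12$, then $\E N^2\ge\E N$ gives $\Var N\ge w\cP/2$. Suppose that
$w\cP>\frac12$. By \eqref{eq:rho}, both $I$ and its complement in $\T$ have length
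at least $c_0\cP$, for an absolute $c_0>0$. Put
\[
\ell=\min(c_0\cP,\epsilon w^{-1/3}),
\]
where $\epsilon>0$ is an absolute constant to be chosen. Let $J$ be the arc of length
$2\ell$ centred at an endpoint of $I$. Exactly half of $J$ lies in $I$.

For $w$ large in terms of $\epsilon$ we have $w\ell\ge c_0/2$. Since
$\E N_J\ge cw\ell$, Proposition \ref{prop:upper} and the Paley--Zygmund inequality
give $\PP(N_J\ge\frac12\E N_J)\ge c_1$, where $c_1>0$ does not depend on $\epsilon$.

If $B\sim\Bin(m,\frac12)$, then $\E(B-m/2)^4\le3(m/4)^2$, and the same inequality
gives $\PP(|B-m/2|\ge\sqrt m/4)\ge3/16$. By symmetry,
$\PP(|B-t|\ge\sqrt m/4)\ge3/32$ for every real $t$.

Let $\tilde N$ be the number of points in $I$ after resampling on $J$. Given $\alpha$,
it is a constant plus a $\Bin(N_J,\frac12)$ variable. Hence
\[
\PP\big(|\tilde N-w\cP|\ge c\sqrt{w\ell}\big)\ge3c_1/32.
\]
By Proposition \ref{prop:resample} we have $\dtv(N,\tilde N)\le C\epsilon^{3/2}$.
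Choosing $\epsilon$ so that this is at most $c_1/32$, we obtain $\Var N\ge cw\ell$.
\end{proof}

\section{Shapes with small variance}\label{sec:rigid}

We now construct a shape which penalises deviations of a smoothed version of $N$
from its mean. The penalty is not convex, but we can compensate for this by putting a
crease in the density of each neuron along the two lines corresponding to the
endpoints of $I=(-R,R)$.

We use the coordinates $s=Rl+b$ and $t=Rl-b$, in which $-b/l\in I$ if and only if
$st>0$. Fix a smooth odd function $\sigma\colon\R\to[-1,1]$ which equals $1$ on
$[1,\infty)$. Let $0<\delta\le\delta_0$, where $\delta_0\le1$ is a small absolute
constant, and put
\[
\psi(s,t)=\tfrac12\big(1+\sigma(s/\delta)\sigma(t/\delta)\big).
\]
Let $U$ be the even convex function with $U(0)=0$ and
$U''=\delta^{-1}\one_{(-\delta,\delta)}$, so that $|U'|\le1$. As quadratic forms,
\[
\pm\operatorname{Hess}\psi\le
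C\delta^{-2}\operatorname{diag}(\one_{|s|<\delta},\one_{|t|<\delta}).
\]
Hence there is an absolute $\gamma>0$ such that both functions
\begin{equation}\label{eq:convex}
U(s)+U(t)\pm\gamma\delta\psi(s,t)
\end{equation}
are convex.

For $\zeta\ge0$, let $\nu$ be the probability measure on $\R^2$ with density
proportional to $\exp(-U(s)-U(t)-\zeta(s+t)^2)$. We write $\E_\nu$ for expectation
under $\nu^{\otimes w}$, and define
\[
Y=\sum_{i=1}^w\Big(\psi(\theta_i)-\int\psi\,d\nu\Big),\qquad
Z=\E_\nu e^{-\gamma\delta|Y|},\qquad
d\mu=Z^{-1}e^{-\gamma\delta|Y|}\,d\nu^{\otimes w}.
\]

\begin{proposition}\label{prop:example}
The measure $\mu$ is a shape. For given $w$ and $\delta$, every value
$\cP\in(0,\frac12]$ is obtained for some $\zeta$. Moreover, with $\cP'=\nu(st>0)$,
\begin{equation}\label{eq:pin}
\E_\mu(N-w\cP')^2\le C(w\delta+\delta^{-2}).
\end{equation}
\end{proposition}

\begin{proof}
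Since $|Y|=\max(Y,-Y)$, the convexity of \eqref{eq:convex} shows that the negative
logarithm of the density of $\mu$ is a maximum of two convex functions. The required
symmetries hold because $\nu$ and $\psi$ are even.

Under $\nu$, the density of $s$ is proportional to
$\int\exp(-U(s)-U(z-s)-\zeta z^2)\,dz$. Its logarithm is $2$-Lipschitz and it has
integral $1$, so it is bounded by $1$. The same is true for $t$.

For $\zeta=0$, negating $t$ in all neurons simultaneously preserves
$\nu^{\otimes w}$, negates $Y$, and replaces $N$ by $w-N$. So in this case
$\cP=\frac12$. As $\zeta\to\infty$ we have $s+t\to0$ in $\nu$-probability. Since
$st>0$ implies $|s|<|s+t|$, it follows that $\cP'\to0$. Also
$\mu\le e^{\gamma w}\nu^{\otimes w}$, so $\cP\to0$. As $\cP$ is continuous in $\zeta$,
it takes every value in $(0,\frac12]$.

To prove \eqref{eq:pin}, put $\xi=\one_{st>0}-\psi$, so that
\begin{equation}\label{eq:split}
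N-w\cP'=Y+\sum_{i=1}^w\Big(\xi(\theta_i)-\int\xi\,d\nu\Big).
\end{equation}
We have $|\xi|\le1$, and $\xi$ vanishes unless $|s|<\delta$ or $|t|<\delta$. Thus
\begin{equation}\label{eq:xi}
\int\xi^2\,d\nu\le4\delta.
\end{equation}
Divide the neurons into two groups, each of size at least $w/3$. We claim that
\begin{enumerate}
\item[(a)] $\E_\mu Y^2\le C\delta^{-2}$;
\item[(b)] the law of either group under $\mu$ is at most $C$ times its law under
$\nu^{\otimes w}$.
\end{enumerate}
By (b) and \eqref{eq:xi}, the contribution of each group to the sum in
\eqref{eq:split} has second moment at most $Cw\delta$ under $\mu$. So the claim
implies \eqref{eq:pin}.

Let $v^2=\E_\nu Y^2$. If $\delta v\le1$, then Jensen's inequality gives
$Z\ge e^{-\gamma}$. Hence $\mu\le C\nu^{\otimes w}$, and both (a) and (b) follow.

Suppose that $\delta v>1$. Under $\nu^{\otimes w}$ the summands of $Y$ are independent
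and bounded by $1$. By the Berry--Esseen theorem, the distribution function of $Y$ is
within $C/v$ of that of a centred normal variable of variance $v^2$. Therefore
\[
Z\ge e^{-\gamma}\,\nu^{\otimes w}(|Y|\le1/\delta)
\ge\frac c{\delta v}-\frac Cv\ge\frac c{2\delta v},
\]
provided $\delta_0$ is small enough. Let $Y'$ be either $Y$, or the part of $Y$ coming
from one group. Its variance is at least $v^2/3$, so by the same theorem it lies in any
given interval of length $1/\delta$ with probability at most $C/(\delta v)$. Summing
over consecutive intervals of this length, we find
\[
\E_\nu\big[Y^2e^{-\gamma\delta|Y|}\big]\le\frac{C\delta^{-2}}{\delta v},\qquad
\sup_{y\in\R}\E_\nu e^{-\gamma\delta|Y'+y|}\le\frac C{\delta v}.
\]
Dividing the first bound by $Z$ gives (a). Dividing the second by $Z$ gives (b), on
integrating out the other group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
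The two bounds are Propositions \ref{prop:upper} and \ref{prop:lower}. For the
converse, take $\delta=w^{-1/3}$ in Proposition \ref{prop:example}. The resulting
shape has $\Var N\le Cw^{2/3}$, and like every shape it has $\Var N\le Cw\cP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $\cP=\cP_w$. If $w\cP^3\to0$, then $\Delta_w\to0$ by Theorem \ref{thm:local}.

If $w\cP^3\to\infty$, then the shapes just constructed have $\Var N=o(w\cP)$. So with
probability tending to $1$, the count $N$ lies in a deterministic interval of length
$o(\sqrt{w\cP})$. The law $\Bin(w,\cP)$ gives this interval mass tending to $0$, and
hence $\Delta_w\to1$.

It remains to show that $\Delta_w$ does not tend to $0$ along a subsequence on which
$w\cP^3\to\tau\in(0,\infty)$. We use Proposition \ref{prop:example} with
$\delta=\cP/16$. By \eqref{eq:pin},
\begin{equation}\label{eq:centre}
w\cP-w\cP'=O(w^{1/3})=O(\sqrt{w\cP}),
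\end{equation}
and in particular $\cP'/\cP\to1$. Put
\[
X_w=\frac{N-w\cP'}{\sqrt{w\cP}},\qquad Y_w=\frac Y{\sqrt{w\cP}}.
\]
Under $\nu^{\otimes w}$ we have $\Var X_w\to1$, and $\Var(X_w-Y_w)\le\frac14$ by
\eqref{eq:split} and \eqref{eq:xi}. By the Lindeberg central limit theorem, along a
further subsequence $(X_w,Y_w)$ converges in law to a centred Gaussian pair
$(X_\infty,Y_\infty)$, with $\Var X_\infty=1$ and covariance at least $\frac12$.

Now $\delta\sqrt{w\cP}\to\sqrt\tau/16$. So under $\mu$, the pair converges to the same
Gaussian law reweighted by $\exp(-\gamma\sqrt\tau\,|Y_\infty|/16)$. This reweighting
strictly reduces the variance of $Y_\infty$. Since $X_\infty$ is a non-zero multiple of
$Y_\infty$ plus an independent variable, the limit law of $X_w$ under $\mu$ has
variance strictly less than $1$.

On the other hand, by \eqref{eq:centre}, a $\Bin(w,\cP)$ variable with the same
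centring and scaling converges along a further subsequence to a normal law of variance
$1$. The two limits differ, so the total variation distance does not tend to $0$.
\end{proof}

\section{Approximating a sawtooth}\label{sec:saw}

We return to the original coordinate $x\in\R$, and write $\varrho$ for the density of
$-b_1/l_1$. For the cube, $\varrho=\frac14$ on $(-1,1)$ \cite{Hol23}. No shape can do
better than this at both ends of the interval.

\begin{lemma}\label{lem:density}
For every shape, and all $x\ne y$, we have
$\min(\varrho(x),\varrho(y))\le\dfrac1{2|x-y|}$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $\theta_1$. Then
$\varrho(x)=\int|l|\,q(l,-xl)\,dl=\|(1,-x)\|_q^{-2}$. By (F3), the unit ball of this
norm is convex and has area $1$. It contains the parallelogram with vertices
$\pm\sqrt{\varrho(x)}\,(1,-x)$ and $\pm\sqrt{\varrho(y)}\,(1,-y)$, whose area is
$2|x-y|\sqrt{\varrho(x)\varrho(y)}$.
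\end{proof}

In the rest of this section $\epsilon=\beta/n$, and implied constants may depend on
$\beta$ and $\eta$, but not on the shape.

\begin{proof}[Proof of Theorem \ref{thm:saw}, part 1]
We call the disjoint intervals $[k/n-2\epsilon,k/n+2\epsilon]$, for $|k|<n$,
\emph{cells}. If a cell contains no point of $D_\theta$, then the network is affine on
$[k/n-t,k/n+t]$ for some $t\in(2\epsilon,1/n)$. The second difference of $S_n$ at the
points $k/n-t$, $k/n$, $k/n+t$ has absolute value $2t>4\epsilon$, so $\theta$ is not
adequate. It therefore suffices to find an empty cell.

By Lemma \ref{lem:density}, we have $\varrho\le1/(4-2\eta)$ throughout at least one of
the intervals $[-1,-1+\eta/2]$ and $[1-\eta/2,1]$. For large $n$ that interval contains
$m\ge\eta n/3$ cells, and we consider only these. Each such cell $Q$ satisfies
\begin{equation}\label{eq:cell}
\E N_Q\le\frac{w\epsilon}{1-\eta/2}\le(1-\eta/2)\log n.
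\end{equation}
If $w<m$ then some cell is empty, so we assume that $w\ge m$.

Regard the cells as arcs of $\T$. By \eqref{eq:rho} they have length $O(1/n)$. Put
$\delta=n^{-2/3}$, and partition $\T$ into arcs $B$ with lengths between $\delta$ and
$3\delta$, without cutting any of the $m$ cells. By Proposition \ref{prop:resample},
resampling on all of these arcs changes the law of $\alpha$ by $O(\delta\sqrt w)=o(1)$.
So we may work with $\tilde\alpha$.

Call an arc $B$ \emph{light} if $N_B\le(1+\eta/4)\E N_B$. By Proposition
\ref{prop:upper} and Chebyshev's inequality, a given arc fails to be light with
probability $O(1/(w\delta))=o(1)$. By Markov's inequality, with probability $1-o(1)$ at
least $m/2$ cells lie in light arcs. We condition on an $\alpha$ for which this holds.

Let $Q$ be a cell in a light arc $B$. By \eqref{eq:rho}, the density $\rho$ varies by a
factor $1+O(\delta)$ on $B$. Hence, by \eqref{eq:cell},
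\[
N_B\frac{|Q|}{|B|}\le(1+\eta/4)(1+O(\delta))\,\E N_Q\le(1-\eta/4+o(1))\log n.
\]
Since $|Q|/|B|=o(1)$, for large $n$ the conditional probability that $Q$ is empty after
resampling is
\[
(1-|Q|/|B|)^{N_B}\ge n^{-1+\eta/5}.
\]
Thus the conditional mean of the number of empty cells tends to infinity. The resampled
points are conditionally independent, so the events that two different cells are empty
are non-positively correlated. The conditional variance is therefore at most the
conditional mean, and by Chebyshev's inequality there is an empty cell with probability
$1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saw}, part 2]
The points are now independent, with density $\frac14$ on $(-1,1)$. Choose $O(n)$
subintervals of $(-1,1)$ of length $4\epsilon/(1+\eta/2)$, such that every open
subinterval of length $4\epsilon$ contains one of them. Each is empty with probability
at most $n^{-(1+\eta)/(1+\eta/2)}=o(1/n)$. So with probability $1-o(1)$, every open
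subinterval of length $4\epsilon$ meets $D_\theta$.

Also with probability $1-o(1)$, some neuron has $b_i>|l_i|>0$, and so is affine and
non-constant on $[-1,1]$. The final layer can then realise every continuous function on
$[-1,1]$ which is affine between consecutive \emph{nodes}, the nodes being $\pm1$ and
the points of $D_\theta\cap(-1,1)$.

Start with the function which interpolates $S_n$ at the nodes. Almost surely, each
corner $k/n$ with $|k|<n$ lies strictly between consecutive nodes $x_k^-<x_k^+$. We have
$x_k^+-x_k^-\le4\epsilon$, and these pairs are disjoint because $8\epsilon<1/n$. The
interpolation error vanishes outside the intervals $[x_k^-,x_k^+]$. On each of them it
has constant sign, and absolute value at most $(x_k^+-x_k^-)/2\le2\epsilon$.

Shift the two values at $x_k^\pm$ by $\epsilon$, in the direction opposite to this
error. The error is then at most $\epsilon$ in absolute value on each $[x_k^-,x_k^+]$
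and at every node. Between all other consecutive nodes it is affine, so it is at most
$\epsilon$ in absolute value everywhere.
\end{proof}

\end{document}
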